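# An Exponential Separation between Deterministic and Randomized Best-Response Methods for Convex–Concave Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gap function methods for an equilibrium problem move towards a best response. We determine the deterministic complexity of solving the problem from best responses, for Lipschitz convex–concave bifunctions on the unit ball of $\mathbb R^n$. If $\varepsilon<1/64$ and $n\ge\varepsilon^{-5}$, reaching gap $\varepsilon$ takes $2^{\Theta(1/\varepsilon)}$ best responses in the worst case. A randomized method reaches expected gap $\varepsilon$ with $O(\sqrt n/\varepsilon^2)$. The lower bound holds for symmetric zero-sum games with unique best responses. For $a\ge1$ and $n\ge\varepsilon^{-2a-3}$, it persists when the gap function can also be evaluated with error $\varepsilon^a$. The hard bifunctions are smooth and strongly convex–concave, without uniform bounds on their curvature.

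**Key words:** best responses, equilibrium problems, fictitious play, gap functions, oracle complexity, randomization.

## 1. Introduction

We consider the equilibrium problem (for short, $EP$) [3]

$$\text{find } y^*\in K \text{ s.t. } f(x,y^*)\ge0,\quad\forall x\in K,\tag{$EP$}$$

where $f(y,y)=0$ on the convex set $K$. Its solutions are the zeros of the gap function

$$g(y):=\max_{x\in K}[-f(x,y)].\tag{1}$$

A maximizer in (1) is called a *best response* to $y$.

Mastroeni [19], extending the approach of Fukushima [7], proposed to minimize $g$ by a line search towards a best response. His analysis rests on the condition

$$\langle f'_x(x,y)+f'_y(x,y),x-y\rangle\ge\mu\|x-y\|^2,\tag{2}$$

which holds with $\mu=0$ for differentiable convex–concave bifunctions. He also applied the method to an auxiliary problem, obtained by adding a regularizing term to $f$.

This raises a basic question. Do the best responses themselves carry enough information to solve $EP$ efficiently, or are the line search and the auxiliary term essential? In a game, best responses can be observed from the players' choices, whereas the other two devices require access to their payoffs.

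The question has mostly been studied one method at a time. Fictitious play converges in zero-sum matrix games [22], but its rate can be an arbitrarily slow polynomial [4, 1]. By contrast, the continuous-time best-response dynamics reduce the gap of a convex–concave game exponentially fast [13]. Related iterations for variational inequalities are analysed in [14, 10].

For general methods, Goldberg and Marmolejo-Cossío [8] give efficient best-response algorithms for bimatrix games in which one player has a bounded number of strategies. Hazan and Koren [11] show that, up to logarithms, the complexity of $n\times n$ zero-sum games with best-response and payoff oracles is $\sqrt n$ at constant accuracy. To our knowledge, no lower bound for all deterministic best-response methods on convex–concave problems was known to be superpolynomial in the dimension.

We prove such a bound. Let $K=B$ be the Euclidean unit ball of $\mathbb R^n$. Let $\mathcal F_n$ be the class of continuous functions $f:B\times B\to\mathbb R$, with $f(y,y)=0$, that are convex in $x$, and concave and 1-Lipschitz in $y$. The main result is Theorem 4.1:

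> *Let $k\ge2$ and $n\ge2^{19}k^5$. For every deterministic method that asks for fewer than $2^k$ best responses, there is an $f\in\mathcal F_n$ on which its output has gap at least $1/(32k)$. This remains true if the method also receives gap values with error $9k^{3/2}/\sqrt n$.*

No restriction is placed on the memory, arithmetic or query points of the method.

Two short upper bounds show what this means. With $N$ best responses, Mastroeni's iteration with a constant step reaches gap $O(1/\log N)$. It is therefore optimal among deterministic methods, up to a constant factor, as soon as $n\ge C\log^5N$. With randomly perturbed queries, the expected gap is $O(n^{1/4}/\sqrt N)$. Hence, at accuracy $n^{-1/5}$, randomization lowers the number of best responses from $2^{\Theta(n^{1/5})}$ to $O(n^{9/10})$.

An exponential advantage of randomization is classical for volume computation [2, 6]. A separation in the dependence on dimension is known in nonsmooth nonconvex optimization [15].

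The proof starts from three known ideas: the game in which the larger number wins (see [9]), the dyadic factorization of a triangular matrix (see [16]), and hidden directions almost orthogonal to the queries [20]. Exactly orthogonal directions would need dimension of order $N$. Almost orthogonal ones give only approximate best responses, and correcting them one at a time loses a fixed amount of gap at each query. The new step makes exponentially many answers exact without this loss. It keeps a polyhedron of possible subgradients whose Gaussian measure never falls below $1/2$.

The upper bounds use standard tools. Logarithmic dimension-free estimates for the Frank–Wolfe iteration are discussed in [12]. Our randomized analysis adapts the smoothing of [5, 17]; a sampled form of fictitious play for finite games is studied in [18].

Section 2 relates best responses to affine minorants of $g$. Sections 3 and 4 contain the upper and lower bounds, and Section 5 their applications. We call $f$ *skew* iff $f(x,y)=-f(y,x)$. We denote by $\|\cdot\|$ the Euclidean norm and by $\gamma_\sigma$ the centred Gaussian measure on $\mathbb R^n$ with covariance $\sigma^2I$.

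## 2. Gap functions and best responses

DEFINITION 2.1 *An* oracle *for $f\in\mathcal F_n$ is a measurable map assigning to each $y\in B$ a best response to $y$. A* $\Delta$-oracle *also returns a number within $\Delta$ of $g(y)$. A* deterministic method *chooses each query, and finally an output in $B$, as an arbitrary function of the previous answers. A* randomized method *may also use random variables independent of $f$.*

LEMMA 2.1 *Let $f\in\mathcal F_n$. Then $g$ is convex and 1-Lipschitz, and $0\le g\le2$. If $x_i$ is a best response to $y_i$, there is a vector $u_i$, with $\|u_i\|\le1$, such that*

$$\ell_i(y):=g(y_i)+\langle u_i,y-y_i\rangle\le-f(x_i,y)\le g(y),\quad\forall y\in B.\tag{3}$$

*For every finite set $I$ of such indices,*

$$\sum_{i,j\in I}\ell_i(x_j)\le0.\tag{4}$$

*Proof.* Each function $-f(x,\cdot)$ is convex, 1-Lipschitz and zero at $x$. This gives the properties of $g$. Such a function extends to a convex 1-Lipschitz function on $\mathbb R^n$, and a subgradient of the extension at $y_i$ gives (3).

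Let $\bar x$ be the mean of the $x_j$, $j\in I$. The sum in (4) equals $|I|\sum_i\ell_i(\bar x)$. By (3) and convexity in $x$, it is at most $-|I|^2f(\bar x,\bar x)=0$. □

The next result is a converse: finite data that satisfy strict inequalities of this kind come from a smooth game.

PROPOSITION 2.1 *Let $x_s,y_s\in B$, and let $\ell_s$ be affine functions with $\|\nabla\ell_s\|\le L$, for $s=1,\dots,N$. Suppose that:*

*i) $\ell_s(y_s)>0$, and $\ell_s(y_s)>\ell_t(y_s)$ for $t\ne s$;*

*ii) $\ell_s(x_t)+\ell_t(x_s)<0$ for all $s,t$.*

*Then, for every $\beta>0$, there is a skew $C^\infty$ function $f$ on $\mathbb R^n\times\mathbb R^n$ with the following properties. It is strongly convex in $x$, and $(L+\beta)$-Lipschitz in each variable on $B\times B$. For every $s$, the point $x_s$ is the unique best response to $y_s$, and $|g(y_s)-\ell_s(y_s)|\le\beta$.*

*Proof.* Let $\alpha>0$ be small. Introduce new indices $1',\dots,N'$ and put $\ell_{s'}(x):=-2\alpha\langle x_s,x\rangle$. Define a skew-symmetric matrix $S$ of order $2N$ by

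$$S_{st}:=\tfrac12[\ell_t(x_s)-\ell_s(x_t)],\qquad S_{s's}:=-S_{ss'}:=5\alpha,$$

all other entries being zero. Let $v(x,y)$ be the value of the matrix game

$$Q_{ij}(x,y):=\ell_i(x)-\ell_j(y)+S_{ij},$$

in which the row player maximizes. With $\lambda$ ranging over probability vectors,

$$v(x,y)=\max_\lambda\Big\{\sum_i\lambda_i\ell_i(x)+\min_j\Big[\sum_i\lambda_iS_{ij}-\ell_j(y)\Big]\Big\}.$$

Thus $v$ is convex and $\max\{L,2\alpha\}$-Lipschitz in $x$. Since $Q(y,x)=-Q(x,y)^T$, the minimax theorem shows that $v$ is skew.

At the point $(x_s,y_s)$ we have

$$Q_{s's}=-\ell_s(y_s)+5\alpha-2\alpha\|x_s\|^2\ge-\ell_s(y_s)+3\alpha.$$

The other entries of column $s$ are strictly smaller. Indeed,

$$Q_{ts}=-\ell_s(y_s)+\tfrac12[\ell_t(x_s)+\ell_s(x_t)]<-\ell_s(y_s)$$

by (ii), and $Q_{t's}\le-\ell_s(y_s)+2\alpha$ for $t\ne s$. The other entries of row $s'$ are $-\ell_t(y_s)+O(\alpha)$, with $t\ne s$, or $O(\alpha)$. By (i), they are strictly larger than $Q_{s's}$ when $\alpha$ is small. Hence $(s',s)$ is a strict saddle point, and $v$ coincides with the affine function $Q_{s's}$ near $(x_s,y_s)$.

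Convolve $v$ in both variables with the same even $C^\infty$ probability density of small compact support. The result $\tilde v$ is smooth, skew and convex in $x$, and has the same Lipschitz bound. It still equals $Q_{s's}$ near $(x_s,y_s)$. Put

$$f(x,y):=\tilde v(x,y)+\alpha(\|x\|^2-\|y\|^2).$$

Then $f$ is strongly convex in $x$ and $f'_x(x_s,y_s)=0$. So $x_s$ is the unique best response to $y_s$, and $g(y_s)=\ell_s(y_s)+O(\alpha)$. A sufficiently small $\alpha$ gives both bounds involving $\beta$. □

## 3. Methods without line search

We first replace the line search of [19, Algorithm 3.1] by a constant step.

**Algorithm 3.1**

Step 1. Let $N\ge2$, $\tau:=N^{-2/3}$ and $y_1\in B$.

Step 2. For $t=1,\dots,N$, obtain a best response $x_t$ to $y_t$. Put $d_t:=x_t-y_t$ and $y_{t+1}:=y_t+\tau d_t$.

Step 3. Return $\hat y:=(y_1+\dots+y_N)/N$.

THEOREM 3.1 *For every $n$ and $f\in\mathcal F_n$, Algorithm 3.1 gives $g(\hat y)\le156/\log_2N$.*

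*Proof.* Take $u_t$ from Lemma 2.1. Put $u_t=d_t=0$ for $t\notin\{1,\dots,N\}$ and $y_t=y_1$ for $t<1$. On $\ell^2(\mathbb Z;\mathbb R^n)$ define the moving average $(M_md)_t:=\frac1m\sum_{j=1}^md_{t-j}$, where $1\le m\le N$.

For $1\le t\le N$ we have $y_t-y_{t-m}=\tau m(M_md)_t$. By (3),

$$g(y_t)-g(y_{t-m})\le\tau m\langle u_t,(M_md)_t\rangle.$$

The left sides sum to at least $-2m$, so that

$$\langle u,M_md\rangle\ge-2/\tau.\tag{5}$$

Now apply (4) to the window $I=\{t-m,\dots,t-1\}\cap\{1,\dots,N\}$. Since $\|y_i-y_j\|\le2\tau m$ on $I$,

$$\Big\langle\sum_{i\in I}u_i,\sum_{j\in I}d_j\Big\rangle\le-|I|\sum_{i\in I}g(y_i)+2\tau m|I|^2.$$

The sizes of all the windows sum to $mN$. The sizes of those containing a given $i$ sum to $\sum_{j=1}^N(m-|i-j|)_+\ge m^2/2$. Summing over $t\in\mathbb Z$ and dividing by $m^2$, we get

$$\langle M_mu,M_md\rangle\le-\tfrac12\sum_{i=1}^Ng(y_i)+2\tau mN.$$

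Together with (5), this gives

$$\tfrac12\sum_{i=1}^Ng(y_i)\le\langle u,(M_m-M_m^*M_m)d\rangle+2/\tau+2\tau mN.\tag{6}$$

The Fourier multiplier $\phi(\omega)$ of $M_m$, for $|\omega|\le\pi$, satisfies

$$|\phi|\le\min\{1,\pi/(m|\omega|)\},\qquad|1-\phi|\le\min\{2,m|\omega|\}.$$

The multiplier of $M_m-M_m^*M_m$ is $\phi(1-\bar\phi)$, of modulus at most $\min\{m|\omega|,2\pi/(m|\omega|)\}$. Over all powers of two, these bounds sum to at most $4\sqrt{2\pi}<11$.

Average (6) over the $p$ powers of two with $1\le m\le N^{1/3}$; here $p>\frac13\log_2N$. Since $\|u\|\,\|d\|\le2N$ and $g$ is convex,

$$g(\hat y)\le44/p+8N^{-1/3}\le156/\log_2N.\qquad\square$$

The second method perturbs its queries.

**Algorithm 3.2**

Step 1. Let $N\ge\sqrt n$, $\delta:=n^{1/4}N^{-1/2}$ and $z_1\in B$.

Step 2. For $t=1,\dots,N$, draw $\xi_t$ independently and uniformly in $B$. Obtain a best response $x_t$ to $y_t:=(1-\delta)z_t+\delta\xi_t$. Put $z_{t+1}:=z_t+\tau_t(x_t-z_t)$, where $\tau_t:=2/(t+1)$.

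Step 3. Return $\hat y:=(1-\delta)z_{N+1}$.

THEOREM 3.2 *For every $f\in\mathcal F_n$, Algorithm 3.2 gives $\mathbb E\,g(\hat y)\le12\,n^{1/4}/\sqrt N$.*

*Proof.* Extend $g$ to a convex 1-Lipschitz function on $\mathbb R^n$, and let $G(z):=\mathbb E\,g((1-\delta)z+\delta\xi_1)$.

The unit balls of dimensions $n-1$ and $n$ have volume ratio at most $\sqrt n/2$. Hence two balls of radius $\delta$, with centres at distance $\rho$, have a symmetric difference of relative volume at most $\rho\sqrt n/\delta$. It follows that $G'$ is Lipschitz with modulus $\sqrt n/\delta$.

Condition on $z_t$. Almost surely $g$ is differentiable at $y_t$, and the vector in (3) is $u_t=g'(y_t)$. Let $\bar u$ and $\bar x$ be the conditional means of $u_t$ and $x_t$, so that $G'(z_t)=(1-\delta)\bar u$. By (3) and Jensen's inequality,

$$\mathbb E[g(y_t)+\langle u_t,\bar x-y_t\rangle]\le-f(\bar x,\bar x)=0.$$

Since $\|y_t-z_t\|\le2\delta$ and $\|\bar x-z_t\|\le2$, we obtain

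$$\langle G'(z_t),\bar x-z_t\rangle\le-G(z_t)+4\delta.$$

Therefore the numbers $\theta_t:=\mathbb E\,G(z_t)-4\delta$ satisfy

$$\theta_{t+1}\le(1-\tau_t)\theta_t+2\tau_t^2\sqrt n/\delta.$$

Multiplying by $t(t+1)$ and summing gives $\theta_{N+1}\le8\sqrt n/(\delta N)=8\delta$. Finally, $g(\hat y)\le G(z_{N+1})$ by convexity. □

## 4. Lower bounds for deterministic methods

Let $Y\subset\mathbb R^n$ be finite and let $p\ge1$ be an integer. Denote by $\mathcal U_p(Y)$ the set of unit vectors $\Pi y/\|\Pi y\|$, where $y\in Y$, $\Pi y\ne0$, and $\Pi$ is the projection onto the orthogonal complement of fewer than $p$ elements of $Y$ (possibly none). Then

$$|\mathcal U_p(Y)|\le(|Y|+1)^p.\tag{7}$$

The following lemma is the key to the lower bound. Its hypothesis on $w$ involves only the normals of the polyhedron. The right-hand sides may therefore depend on $w$ in an arbitrary way.

LEMMA 4.1 *Let $p<n$ and $\eta>0$. Suppose that $|\langle w,\nu\rangle|<\eta$ for all $\nu\in\mathcal U_p(Y)$. Let*

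$$D=\{u:\langle q_i,u\rangle<\beta_i,\ i=1,\dots,m\},\qquad q_i\in Y\cup(-Y),\quad\beta_i\in\mathbb R.$$

*If $\gamma_{2\eta}(D)>2^{-p}$, then $D$ contains a point within distance $4\eta\sqrt p$ of $w$.*

*Proof.* By scaling, assume that $\eta=1/2$. For an affine subspace $A$, put

$$\kappa(A):=(2\pi)^{-\dim A/2}\int_{A\cap D}e^{-\|u\|^2/2}\,du\le1,$$

and let $\Pi$ be the orthogonal projection onto the linear subspace parallel to $A$.

We use a density increment argument, starting from $A=\mathbb R^n$. Suppose there are $y\in Y$, with $\Pi y\ne0$, and $\theta\in\mathbb R$ such that the slice

$$A_{\nu,\theta}:=\{u\in A:\langle\nu,u\rangle=\theta\},\qquad\nu:=\Pi y/\|\Pi y\|,$$

satisfies $\kappa(A_{\nu,\theta})\ge2\kappa(A)$. Then replace $A$ by this slice and repeat. After $d$ replacements we have $1\ge\kappa(A)>2^{d-p}$. So the process stops with $d<p$.

Consider the final $A$. The $d$ vectors $\nu$ used along the way belong to $\mathcal U_p(Y)$ and form an orthonormal basis of $\ker\Pi$. Hence

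$$\|w-\Pi w\|\le\sqrt p/2.\tag{8}$$

Let $U$ be a random point of $A\cap D$ with density proportional to $e^{-\|u\|^2/2}$, and let $c:=\mathbb EU\in A$. By Jensen's inequality,

$$\kappa(A)e^{\|c\|^2}\le\kappa(A)\,\mathbb Ee^{\langle c,U\rangle}\le(2\pi)^{-\dim A/2}\int_Ae^{\|c\|^2/2-\|u-c\|^2/2}\,du=e^{\|c\|^2/2}.$$

Since $\kappa(A)>2^{-p}$, we get

$$\|c\|\le\sqrt{2p\ln2}.\tag{9}$$

We claim that $c+\Pi w\in D$. If $\Pi q_i=0$, then $\langle q_i,\cdot\rangle$ is constant on $A$. The $i$-th inequality then holds on all of $A$, because $A\cap D\ne\emptyset$.

Otherwise, put $\nu:=\Pi q_i/\|\Pi q_i\|$, which belongs to $\mathcal U_p(Y)$ up to sign. By Fubini's theorem and the stopping rule, the density of $\langle\nu,U\rangle$ at $\theta$ is

$$\frac{\kappa(A_{\nu,\theta})}{\sqrt{2\pi}\,\kappa(A)}<1.$$

On $A$, the slack $\sigma(u):=(\beta_i-\langle q_i,u\rangle)/\|\Pi q_i\|$ equals a constant minus $\langle\nu,u\rangle$. Thus $\sigma(U)$ is a positive random variable with density at most 1, and so $\sigma(c)=\mathbb E\,\sigma(U)\ge1/2$. It follows that

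$$\sigma(c+\Pi w)=\sigma(c)-\langle\nu,w\rangle>0.$$

This proves the claim. By (8) and (9), the distance from $c+\Pi w$ to $w$ is at most $2\sqrt p$. □

THEOREM 4.1 *Let $k\ge2$ be an integer, $n\ge2^{19}k^5$ and $\Delta:=9k^{3/2}/\sqrt n$. For every deterministic method that makes fewer than $2^k$ queries, there are $f\in\mathcal F_n$ and a $\Delta$-oracle for $f$ such that*

$$g(y)\ge\frac1{32k}$$

*at every query point and at the output. The function $f$ can be chosen skew, of class $C^\infty$ and strongly convex in $x$.*

*Proof.* Put

$$N:=2^k,\qquad p:=k+1,\qquad\eta:=\sqrt{8k^3/n},\qquad r:=5\eta\sqrt k.$$

Then $\eta\le1/(256k)$ and

$$4\eta\sqrt p\le r\le1/(50\sqrt k).\tag{10}$$

We may assume that the method makes exactly $N$ distinct queries $y_1,\dots,y_N$, one of which is its output. Indeed, it can look up repeated queries, query its output, and then add arbitrary new points. We extend its rules arbitrarily, with distinct queries, to all sequences of answers. We first prescribe the answers and then construct $f$.

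*(a) The answers.* Consider the dyadic subintervals of $\{1,\dots,N\}$ of lengths $1,2,\dots,N/2$. There are fewer than $2N$ of them, and each index lies in exactly $k$. Let $\mathcal C_s$ be the family of the maximal ones contained in $\{s,\dots,N\}$. It is a partition of this set into at most $k$ intervals.

To each interval $I$ attach an independent vector $e_I$, uniform on $\{\pm n^{-1/2}\}^n$. Define

$$a_t:=\sum_{I\ni t}e_I,\qquad w_s:=-\sum_{I\in\mathcal C_s}e_I.$$

For $j\le s$, let $w_{j,s}$ be the part of the sum defining $w_j$ that comes from intervals meeting $\{1,\dots,s-1\}$. Put $\tilde b_s:=\max_{j\le s}\langle w_{j,s},y_s\rangle$. The answer to the query $y_s$ is

$$x_s:=\frac{a_s}{\max\{\|a_s\|,2\sqrt k\}},\qquad\tilde g_s:=\frac1{4k}\Big(\frac14+2\sqrt k\,\tilde b_s+\frac{\|y_s\|^2}{16}\Big).$$

The points of $Y_s:=\{y_1,\dots,y_s\}$ depend only on the vectors $e_I$ with $I$ meeting $\{1,\dots,s-1\}$. They are therefore independent of $w_s$.

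With positive probability, both of the following hold:

$$|\langle e_I,e_J\rangle|\le1/(32k^2),\quad\forall I\ne J,\tag{11}$$

$$|\langle w_s,\nu\rangle|<\eta,\quad\forall s,\ \forall\nu\in\mathcal U_p(Y_s).\tag{12}$$

Indeed, by Hoeffding's inequality, (11) fails with probability at most $4N^2e^{-256k}<1/2$. Given $Y_s$, each $\langle w_s,\nu\rangle$ is a weighted sum of independent signs with variance at most $k/n$. It violates (12) with probability at most $2e^{-4k^2}$. By (7), there are at most $N(N+1)^{k+1}\le2^{3k^2}$ pairs $(s,\nu)$. So (12) also fails with probability less than $1/2$.

Fix an outcome satisfying (11) and (12). By (11), the vectors $a_t$ and $w_s$ have norm at most $\sqrt{2k}$. In particular $x_t=a_t/(2\sqrt k)$. Moreover, $\langle w_s,a_t\rangle$ is within $1/32$ of $-1$ if $t\ge s$, and within $1/32$ of $0$ if $t<s$.

Define the increasing compact sets

$$V_s:=\bigcup_{j\le s}(w_j+rB).$$

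By (10) we have $r\|a_t\|\le1/32$. Hence, for every $u\in V_s$,

$$\langle u,a_t\rangle\le\tfrac1{16}\quad\text{for all }t,\qquad\langle u,a_t\rangle\le-\tfrac{15}{16}\quad\text{for }t\ge s.\tag{13}$$

*(b) The subgradients.* Starting from $P_0:=\mathbb R^n$, define

$$b_s:=\max\{\langle u,y_s\rangle:u\in P_{s-1}\cap V_s\},\qquad P_s:=\{u\in P_{s-1}:\langle u,y_s\rangle\le b_s\},$$

and let $u_s$ be a maximizer. The $s$-th cut removes no point of $V_s$. Since the sets $V_s$ increase, no later cut does either. Thus all the maxima are taken over nonempty compact sets, and

$$P_{s-1}\cap V_s\subset P_N.\tag{14}$$

In particular, every $u_t$ belongs to $P_N$, that is,

$$\langle u_t,y_s\rangle\le\langle u_s,y_s\rangle=b_s,\quad\forall s,t.\tag{15}$$

*(c) The values $b_s$ are non-negative.* The set $P_{s-1}\setminus P_s$ does not meet $w_s+rB$. If it is nonempty, it differs by a null set from an open polyhedron that it contains, whose normals lie in $Y_s\cup(-Y_s)$. By (10), (12) and Lemma 4.1,

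$$\gamma_{2\eta}(P_{s-1}\setminus P_s)\le2^{-p}=\frac1{2N}.$$

Summing over $s$, we obtain

$$\gamma_{2\eta}(P_N)\ge1/2.\tag{16}$$

If $b_s<0$, the set $\{u:\langle u,y_s\rangle\le b_s\}$ has measure less than $1/2$ and cannot contain $P_N$. Hence $b_s\ge0$ for all $s$.

*(d) The reported values are accurate.* By (16), Lemma 4.1 applies to the interior of $P_j$ and gives a point of $P_j\cap(w_j+rB)$. By (14), this point lies in $P_N$. Therefore $b_s\ge\langle w_j,y_s\rangle-r$ for all $j\le s$. Together with the definition of $b_s$, this gives

$$\Big|b_s-\max_{j\le s}\langle w_j,y_s\rangle\Big|\le r.$$

The members of $\mathcal C_j$ contained in $\{s,\dots,N\}$, if there are any, form the family $\mathcal C_{j'}$ for some $j'\ge s$. So $w_j-w_{j,s}$ equals $0$ or $w_{j'}$. By (12), its scalar product with $y_s$ has modulus at most $\eta$. We conclude that

$$|b_s-\tilde b_s|\le r+\eta\le6\eta\sqrt k.\tag{17}$$

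*(e) The bifunction.* Define the affine functions

$$\ell_s(y):=\frac14+2\sqrt k\,\langle u_s,y\rangle+\frac{\|y\|^2-\|y-y_s\|^2}{16}.$$

Their gradients have norm at most $2\sqrt k(\sqrt{2k}+r)+1/8\le3k$. By part (c), $\ell_s(y_s)\ge1/4$. By (15), and since the queries are distinct, $\ell_s(y_s)>\ell_t(y_s)$ for $t\ne s$. By (13),

$$\ell_s(x_t)\le\tfrac38\quad\text{for all }t,\qquad\ell_s(x_t)\le-\tfrac58\quad\text{for }t\ge s.$$

Thus $\ell_s(x_t)+\ell_t(x_s)\le-1/4$ for all $s,t$.

Apply Proposition 2.1 with $0<\beta\le1/8$, and divide the resulting function by $4k$. We obtain $f\in\mathcal F_n$, skew, smooth and strongly convex in $x$, for which $x_s$ is the unique best response to $y_s$. Moreover,

$$g(y_s)\ge\frac{1/4-\beta}{4k}\ge\frac1{32k}.$$

By (17), $|g(y_s)-\tilde g_s|\le3\eta+\beta/(4k)$. Since $3\eta<\Delta$, this is at most $\Delta$ for small $\beta$.

Let the oracle return $(x_s,\tilde g_s)$ at $y_s$, and exact answers elsewhere. It is a $\Delta$-oracle for $f$, and with it the method makes precisely the queries $y_1,\dots,y_N$. □

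REMARK 4.1 The function $f$ depends on all the queries, through the polyhedra $P_s$. This is why the theorem does not contradict Theorem 3.2, where $f$ is fixed before the perturbations are drawn. The modulus of strong convexity of $f$ may be very small, and its second derivatives very large.

COROLLARY 4.1 *Let $0<\varepsilon<1/64$ and $n\ge\varepsilon^{-5}$. Let $N_{\rm det}$ be the least number of best responses with which a deterministic method guarantees gap at most $\varepsilon$ on $\mathcal F_n$. Then*

$$2^{1/(32\varepsilon)-1}\le N_{\rm det}\le\lceil2^{156/\varepsilon}\rceil.$$

*A randomized method guarantees expected gap at most $\varepsilon$ with $\lceil144\sqrt n/\varepsilon^2\rceil$ best responses. If $a\ge1$ and $n\ge\varepsilon^{-2a-3}$, the lower bound also holds for deterministic methods that use an $\varepsilon^a$-oracle.*

*Proof.* Take $k:=\lceil1/(32\varepsilon)\rceil-1$. Then $k\ge2$, $1/(32k)>\varepsilon$ and $2^{19}k^5\le\varepsilon^{-5}$. If $n\ge\varepsilon^{-2a-3}$, then also $9k^{3/2}/\sqrt n\le\varepsilon^a$. Apply Theorems 4.1, 3.1 and 3.2. □

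## 5. Applications to zero-sum games and descent methods

A skew bifunction defines a symmetric zero-sum game, in which the first player chooses $x$, the second chooses $y$, and the first pays $f(x,y)$. The two players have the same best-response map. The duality gap of a pair of strategies is

$$\max_yf(\hat x,y)-\min_xf(x,\hat y)=g(\hat x)+g(\hat y)\ge g(\hat y).$$

Theorem 4.1 therefore has the following consequence.

COROLLARY 5.1 *Let $k\ge2$ and $n\ge2^{19}k^5$. Consider a deterministic procedure that asks the two players for fewer than $2^k$ best responses in total and has no other information about the payoffs. There is a symmetric convex–concave zero-sum game on $B\times B$, 1-Lipschitz in each variable and with unique best responses, on which its output has duality gap at least $1/(32k)$.*

This covers fictitious play with any deterministic weights, order of play, anticipation, restarts or tie-breaking rule, provided these choices depend only on the observed best responses. No such variant solves the whole class in time polynomial in $n$ and $1/\varepsilon$.

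A small amount of randomness is also insufficient.

COROLLARY 5.2 *Let $k\ge2$ and $n\ge2^{19}k^5$. Suppose that a method uses at most $b$ random bits and at most $N$ best responses, with $2^b(N+1)<2^k$. Then there is an $f\in\mathcal F_n$ on which every run returns a point with gap at least $1/(32k)$.*

*Proof.* Apply Theorem 4.1 to the deterministic method that executes all $2^b$ runs and queries each of their outputs. □

We now return to the descent methods of [19]. For the function $f$ of Theorem 4.1, strong convexity in $x$ and concavity in $y$ give, for some $\mu>0$,

$$\langle f'_x(x,y),x-y\rangle\ge f(x,y)+\mu\|x-y\|^2,\qquad\langle f'_y(x,y),x-y\rangle\ge-f(x,y).$$

So (2) holds with $\mu>0$, and the hard problems satisfy the assumptions on $f$ and $K$ in [19, Theorem 3.3]. Nevertheless, in the dimensions of Corollary 4.1, every deterministic line search is exponentially slow in the worst case when gap values carry errors of size $\varepsilon^a$.

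REMARK 5.1 Some error in the values is necessary for this conclusion. Since $g$ is convex, its exact values allow deterministic minimization with a number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$ [21].

The auxiliary problem also removes the obstruction, by a standard calculation.

PROPOSITION 5.1 *Let $f\in\mathcal F_n$, $\tau:=N^{-1/2}$, $y_1:=0$ and*

$$y_{t+1}:=\arg\min_{x\in B}\big[f(x,y_t)+\|x-y_t\|^2/(2\tau)\big].$$

*Then the mean of $y_1,\dots,y_N$ has gap at most $N^{-1/2}$.*

*Proof.* Since $f(x,y_t)\ge-\|x-y_t\|$, the minimum value is at least $-\tau/2$. By strong convexity,

$$-f(x,y_t)\le\frac\tau2+\frac{\|x-y_t\|^2-\|x-y_{t+1}\|^2}{2\tau},\quad\forall x\in B.$$

Average over $t$ and use the concavity of $f(x,\cdot)$. □

In [19] the auxiliary term serves to make the gap function differentiable and to weaken the assumptions. On $\mathcal F_n$, with $n\ge\varepsilon^{-5}$, it also reduces the number of subproblems a deterministic method must solve from $2^{\Theta(1/\varepsilon)}$ to at most $\lceil\varepsilon^{-2}\rceil$.

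## 6. Concluding remarks

For Lipschitz convex–concave equilibrium problems on the ball, the best deterministic rate obtainable from $N$ best responses is $\Theta(1/\log N)$, already in dimension $O(\log^5N)$. Each of three additions gives polynomial complexity: random perturbations, an auxiliary term, or exact gap values.

Three questions remain open. We do not know the best exponent in the condition $n\ge C\log^5N$. We do not know whether a similar bound holds when the second derivatives of $f$ are uniformly bounded. Finally, it would be useful to know how accurate the gap values must be for a deterministic method to run in polynomial time.

## References

1. Abernethy, J., Lazarsfeld, J. and Wibisono, A. (2026) Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768.
2. Bárány, I. and Füredi, Z. (1987) Computing the volume is difficult. *Discrete and Computational Geometry* 2, 319–326.
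3. Blum, E. and Oettli, W. (1994) From optimization and variational inequalities to equilibrium problems. *The Mathematics Student* 63, 123–145.
4. Daskalakis, C. and Pan, Q. (2014) A counter-example to Karlin's strong conjecture for fictitious play. *Proceedings of FOCS 2014*.
5. Duchi, J.C., Bartlett, P.L. and Wainwright, M.J. (2012) Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization* 22, 674–701.
6. Dyer, M., Frieze, A. and Kannan, R. (1991) A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM* 38, 1–17.
7. Fukushima, M. (1992) Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Mathematical Programming* 53, 99–110.
8. Goldberg, P.W. and Marmolejo-Cossío, F.J. (2021) Learning convex partitions and computing game-theoretic equilibria from best response queries. *ACM Transactions on Economics and Computation* 9(1).
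9. Hanneke, S., Livni, R. and Moran, S. (2021) Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. *Proceedings of COLT 2021*.
10. Harks, T. (2026) Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127.
11. Hazan, E. and Koren, T. (2016) The computational power of optimization in online learning. *Proceedings of STOC 2016*. arXiv:1504.02089.
12. *High-dimensional geometry and smoothed complexity of Frank–Wolfe dynamics.* Preprint, arXiv:2612.49211.
13. Hofbauer, J. and Sorin, S. (2006) Best response dynamics for continuous zero-sum games. *Discrete and Continuous Dynamical Systems B* 6, 215–224.
14. Hough, M. (2026) Convergence of the Frank–Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104.
15. Jordan, M.I., Kornowski, G., Lin, T., Shamir, O. and Zampetakis, M. (2023) Deterministic nonsmooth nonconvex optimization. *Proceedings of COLT 2023*.
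16. Kwapień, S. and Pełczyński, A. (1970) The main triangle projection in matrix spaces and its applications. *Studia Mathematica* 34, 43–68.
17. Lan, G. (2013) The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.
18. Li, Z. and Tewari, A. (2018) Sampled fictitious play is Hannan consistent. *Games and Economic Behavior* 109, 401–412.
19. Mastroeni, G. (2003) Gap functions for equilibrium problems. *Journal of Global Optimization* 27, 411–426.
20. Nemirovski, A. (1994) On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10, 451–463.
21. Protasov, V.Yu. (1996) Algorithms for approximate calculation of the minimum of a convex function from its values. *Mathematical Notes* 59, 69–74.
22. Robinson, J. (1951) An iterative method of solving a game. *Annals of Mathematics* 54, 296–301.
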